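# A FINITE CONTINUATION ALGORITHM FOR LINEAR PROGRAMMING WITH SUBLINEAR HOT STARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reoptimization of a linear program with $m$ variables between $-1$ and $1$ and an arbitrary constraint matrix. The costs and the positions of the bounding intervals are assumed to carry independent smooth noise, for instance Gaussian noise, of size $\sigma\le1$. The $\ell_1$ dual is replaced by a convex combination of itself and its Huber approximation, and the resulting piecewise-linear path is traced by pivoting. Suppose the costs change by a vector $\delta c$ that is independent of the noise and satisfies $\|\delta c\|_1<m\sigma^2/2$. Then the new exact optimum is reached in an expected number of pivots at most $3+16(m/\sigma)^{2/3}\|\delta c\|_1^{1/3}$. No condition number enters this bound. The exponent of $m$ cannot be lowered by any method that changes the status of a bounded number of variables per step. A cold start takes $O(m)$ expected pivots when $\sigma$, the mean absolute cost, and a margin of strict feasibility are fixed.

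**Key words.** linear programming, continuation methods, hot starts, Huber function, complementary pivoting, smoothed analysis

**AMS subject classifications.** 90C05, 90C31, 68Q25

## 1. Introduction.

This paper gives a finite algorithm for linear programming (LP) that provably profits from having solved a nearby problem. Its point of departure is the continuation algorithm of Madsen, Nielsen, and Pınar [15]. They write the dual of an LP with unit bounds as the minimization of an $\ell_1$-type function $G$, approximate $G$ by a Huber function $G_\gamma$ [10], and decrease $\gamma$. Their method is attractive because consecutive linear systems differ in a few columns, so that factorizations can be updated. They give no bound on the number of updates, and "hot" starts head their list of unresolved issues.

We address both points with the function

$$F_\gamma=(1-\gamma)G+\gamma G_\gamma,\qquad 0\le\gamma\le1 .$$

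The constraint matrix is arbitrary and is never perturbed. The costs and the positions of the bounds carry noise of size $\sigma$, as specified in §1.1. A *pivot* is the passage along one segment of a solution path, and it costs $O(m^2)$ operations. The main results are the following.

(P1) The minimizers of $F_\gamma$ form a piecewise-linear path that ends at the exact LP solution. Its expected number of breakpoints in $(0,\gamma)$ is at most $3\sqrt2\,\gamma m/\sigma$ (Theorem 1).

(P2) After a change $\delta c$ of the costs, independent of the noise and with $\|\delta c\|_1<m\sigma^2/2$, optimality is restored in $3+16(m/\sigma)^{2/3}\|\delta c\|_1^{1/3}$ expected pivots or fewer (Corollary 1). Changes of the right-hand side that preserve feasibility are covered by Theorem 3.

(P3) A cold start takes $O(m)$ expected pivots for fixed $\sigma$, mean absolute cost, and feasibility margin (Theorem 4).

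(P4) For $\sigma=1$ there are matrices for which a unit change of one cost alters the status of $\Omega(m^{2/3})$ variables with constant probability (Theorem 5). For such changes (P2) is therefore optimal up to a constant factor.

The hot start has three stages. We raise $\gamma$, move the data, and lower $\gamma$ to zero. The first and last stages cost about $\gamma m$ pivots, and the middle stage costs about $(m/\gamma)^{1/2}$. The choice $\gamma\approx m^{-1/3}$ balances the two.

Several parts of this scheme have predecessors. Retreating along a path before absorbing a change is the standard warm start for interior point methods; see Yıldırım and Wright [18] and Gondzio and Grothey [8]. The guarantees there depend on condition numbers or on scaled norms of the change. We know of no earlier bound for exact reoptimization that is sublinear in $m$ and holds for all matrices. The pivoting itself is of the classical complementary kind [7]. A cubic relation between the cost of a perturbation and the fraction of a solution that it changes was predicted for certain random combinatorial problems by Aldous and Percus [2].

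The probabilistic model belongs to the tradition of smoothed analysis, begun by Spielman and Teng [17]. For the simplex method with $d$ variables, $N$ constraints, and a perturbed matrix, Bach and Huiberts [4] obtain $O(\sigma^{-1/2}d^{11/4}\log^{7/4}N)$ pivots. Average-case analyses such as [1] also randomize the matrix. Closest to our model are Kelner and Spielman [13] and Bach, Black, Huiberts, and Kafer [3], who randomize only the right-hand side and an objective, and obtain polynomial bounds in terms of geometric parameters. Counting the boundary crossings of a randomly shifted path is also the method of Dadush and Hähnle [6]. All these papers concern the simplex method proper. Our iterates are in general not vertices, and we use this freedom in an essential way.

Partial updating in interior point methods goes back to Karmarkar [12]. Jiang, Kyng, and Zöcklein [11] now solve a general LP to accuracy $\varepsilon$ in time $m^{\omega+o(1)}$ times a logarithmic factor, where $\omega$ is the exponent of matrix multiplication. With fast matrix multiplication our hot start takes $O(m^{2.2})$ expected operations for fixed $\sigma$ and $\|\delta c\|_1$. This exponent lies below the bounds on $\omega$ reported in [11], namely $2.37$ and a recently announced $2.25$.

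The solution paths are described in §2, and their breakpoints are counted in §3. The algorithm and its bounds are in §4, and the lower bound is in §5.

### 1.1. Preliminaries.

Let $A\in\Re^{n\times m}$ have rank $n$ and columns $a_j$. The problem is

[NormLP]
$$\text{maximize } c^Ty\quad\text{subject to } Ay=b,\quad \|y\|_\infty\le1 .$$

Its dual is the minimization of $G(x)=\|r\|_1+b^Tx$, where $r=A^Tx-c$. The function $G_\gamma$ is obtained by replacing $|r_j|$ with $r_j^2/(2\gamma)$ if $|r_j|\le\gamma$, and with $|r_j|-\gamma/2$ otherwise. We put $F_0=G$. An unmarked norm is Euclidean, and arithmetic is exact.

The data are

$$b=\bar b+A\xi,\qquad c=\bar c+\zeta, \tag{1}$$

where $\bar b$ and $\bar c$ are arbitrary. The term $A\xi$ amounts to translating the interval of each variable. We make the following assumption, with $0<\sigma\le1$.

(N) The pairs $(\xi_j,\zeta_j)$ are independent. Each has a density $g_j$ that is absolutely continuous on almost every line parallel to $(1,1)$. The random variable $S_j=\big((\partial_1g_j+\partial_2g_j)/g_j\big)(\xi_j,\zeta_j)$ satisfies $\mathbb E S_j^2\le2/\sigma^2$.

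In particular, (N) holds if all $2m$ noise components are independent and have absolutely continuous densities $f$ with $\int f'^2/f\le1/\sigma^2$. We call this *product noise*. Examples are the normal density of variance $\sigma^2$ and

$$f(\eta)=\frac1{\pi\sigma}\cos^2\frac{\eta}{2\sigma},\qquad|\eta|\le\pi\sigma . \tag{2}$$

An infeasible problem has no solution path, and we count zero pivots for it. With (2), feasibility is certain if $\bar b=A\bar y$ and $\|\bar y\|_\infty\le1-\pi\sigma$.

## 2. Properties of $F_\gamma$.

Each residual contributes to $F_\gamma$ a convex function whose subdifferential has a graph $\Gamma_\gamma$ in the $(r,w)$-plane. This graph consists of five pieces:

$$\begin{array}{ll}
\text{piece }0: & r=0,\quad |w|\le1-\gamma,\\
\text{pieces }\pm1: & w=r\pm(1-\gamma),\quad 0\le\pm r\le\gamma,\\
\text{pieces }\pm2: & w=\pm1,\quad \pm r\ge\gamma .
\end{array}$$

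The pieces $\pm1$ are called *sloped*. A point where two pieces meet is a *kink*. For $\gamma>0$ every kink is an end of a sloped piece. When $\gamma$ is held at $1$ we omit piece $0$ and regard the origin as a kink.

The Huber function tilts the whole vertical part of $\Gamma_0$. In contrast, $F_\gamma$ only cuts off the two corners, so few indices feel the smoothing when $\gamma$ is small.

A *solution* is a pair $(x,w)$ such that

$$Aw+b=0,\qquad r=A^Tx-c,\qquad (r_j,w_j)\in\Gamma_\gamma\quad(1\le j\le m). \tag{3}$$

By convex duality, (3) holds if and only if $x$ minimizes $F_\gamma$ and $y=-w$ maximizes

$$c^Ty-\tfrac12\sum_j\max(0,|y_j|-1+\gamma)^2$$

over the feasible set of [NormLP]. Hence the solutions form a convex set, and for $\gamma=0$ they are the optimal primal-dual pairs of [NormLP].

We consider two kinds of one-parameter families, called *legs*.

1. In a *threshold leg*, $b$ and $c$ are fixed and $t=\gamma$ runs through a closed subinterval of $[0,1]$.
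2. In a *data leg*, $\gamma\in(0,1]$ is fixed and the data are $(b+t\,\delta b,\ c+t\,\delta c)$, $0\le t\le1$.

In §§2 and 3 the change $(\delta b,\delta c)$ is deterministic. We always assume the following.

(F) Either $\delta b=0$, or the problems at both ends are feasible with probability one.

Thus, almost surely, the problems of a leg are all feasible or all infeasible.

A *pattern* $s\in\{0,\pm1,\pm2\}^m$ assigns a piece to every index. Describe $(r_j,w_j)$ by one parameter on the line through piece $s_j$. Then (3) becomes a system of $n+m$ linear equations in $n+m+1$ unknowns: $x$, the $m$ parameters, and $t$. We may *pin* an index at a kink, or pin $t$ at an end of its interval. Each pin removes one unknown.

LEMMA 1. *Almost surely, if the problems of a leg are feasible, their solutions $(t,x,w)$ form a polygonal arc along which $t$ is monotone. The two end problems have unique solutions, with no index at a kink. There are finitely many points of the arc, called breakpoints, at which an index is at a kink, and at each there is exactly one such index. The pinned systems at the ends and at the breakpoints are nonsingular.*

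*Proof.* There are finitely many systems, with or without pins. Each has a deterministic matrix, and its right-hand side differs from $(-b,c)$ by a deterministic vector. Since $A$ has rank $n$, the vector $(b,c)$ has a density. So, almost surely, every consistent system has rank $n+m$.

It follows that no solution has two pins and that a consistent system with one pin is nonsingular. Near a solution without pins the solution set is a line segment. Near a solution with one pin, each adjacent pattern contributes one segment, parametrized by the distance from the pin. There are two such patterns at a kink and one at an end. The solution set is therefore a polygonal one-dimensional manifold whose boundary lies over the ends of the interval.

Almost surely, a feasible right-hand side is interior to $A[-1,1]^m$, and then so are all the right-hand sides of the leg. Since $F_\gamma\ge G-m/2$, the functions to be minimized are uniformly coercive. Hence the manifold is compact and has a point over every $t$. Its fibers are convex, so it is connected and is an arc. A continuous function on an arc with connected fibers is monotone. The fiber over an end is finite and convex, hence a single point. □

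A segment of the arc on which $t$ is constant is a *jump*. For two solutions with the same $t$, (3) gives

$$\sum_j(r_j'-r_j)(w_j'-w_j)=0,$$

and every term is nonnegative because $\Gamma_\gamma$ is monotone. Therefore no index moves along a sloped piece during a jump.

For a given $t$, call a solution *regular* if no index is at a kink and the square system of its pattern, with $t$ fixed, is nonsingular. A regular solution is isolated, so by convexity it is the only solution. All points of the arc other than breakpoints and points of jumps are regular.

Let $\mathcal K(t)$ be the set of indices on sloped pieces in the regular solution. If there is no regular solution, let $\mathcal K(t)$ be empty. With dots denoting derivatives in $t$, put

$$v_j=\max(|\dot r_j|,|\dot w_j|),\qquad j\in\mathcal K(t).$$

These derivatives are found by differentiating the linear system. They depend on the pattern, but not otherwise on the noise.

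LEMMA 2. *On a threshold leg, $\sum_{j\in\mathcal K}v_j^2\le|\mathcal K|$. On a feasible data leg with end solutions $(x^0,-y^0)$ and $(x^1,-y^1)$,*

$$\int_0^1\sum_{j\in\mathcal K(t)}v_j^2\,dt\ \le\ \mathcal E:=\delta c^T(y^1-y^0)-\delta b^T(x^1-x^0). \tag{4}$$

*Proof.* Outside $\mathcal K$ either $\dot r_j=0$ or $\dot w_j=0$, so $\dot r^T\dot w=\sum_{\mathcal K}\dot r_j\dot w_j$.

On a threshold leg, $A\dot w=0$ and $\dot r=A^T\dot x$, so this sum is zero. Also $|\dot r_j-\dot w_j|=1$ on $\mathcal K$. Hence $\sum_{\mathcal K}(\dot r_j^2+\dot w_j^2)=|\mathcal K|$.

On a data leg put $\psi=\delta c^Ty-\delta b^Tx$. For solutions at $t<t'$, (3) gives

$$(t'-t)(\psi'-\psi)=(r'-r)^T(w'-w)\ge0 .$$

Thus $\psi$ is nondecreasing in $t$. At regular points $\dot\psi=\dot r^T\dot w=\sum_{\mathcal K}v_j^2$, because $\dot r_j=\dot w_j$ on $\mathcal K$. Integration gives (4). □

We call $\mathcal E$ the *energy* of the change, and put $\mathcal E=0$ if the leg is infeasible.

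## 3. The number of breakpoints.

Lemma 2 controls the speeds of the indices on sloped pieces, whatever $A$ may be. It says nothing about the other indices, which can move arbitrarily fast. However, every kink can be watched from its sloped side, and on that side the noise acts in a very simple way.

Fix $j$. Condition on $\xi_j-\zeta_j$ and on all the other pairs, and write $\eta=\zeta_j$ for the remaining random variable. Its conditional density $g$ is absolutely continuous, and $g'(\eta)/g(\eta)=S_j$.

LEMMA 3. *Fix $t$ with $\gamma>0$, and fix one of the two sloped pieces. Let $J$ be the set of values $\eta$ for which there is a regular solution with $j$ on this piece. Then $J$ is empty or is an open interval of length $\gamma$. As $\eta$ runs through $J$, the pattern and $v_j$ are constant, and $r_j$ traverses the piece at unit speed. Furthermore,*

$$\mathbb E|\mathcal K(t)|\le\sqrt2\,\gamma m/\sigma . \tag{5}$$

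*Proof.* Increasing $\eta$ by $\lambda$ adds $\lambda$ to $c_j$ and $\lambda a_j$ to $b$. The equations in (3) are restored by subtracting $\lambda$ from both $r_j$ and $w_j$, while $x$ and all other coordinates stay fixed. This moves $(r_j,w_j)$ along the line of the sloped piece. So every point of $J$ lies in an open interval of length $\gamma$, contained in $J$, that has the stated properties.

Now take two points $\eta$ and $\eta+\lambda$ of $J$, and let $\Delta$ denote differences between their solutions. With $e_j$ the $j$th unit vector, $\Delta w+\lambda e_j$ lies in the null space of $A$, and $\Delta r+\lambda e_j=A^T\Delta x$. Since $\Delta w_j=\Delta r_j$,

$$0=(\Delta r_j+\lambda)^2+\sum_{i\ne j}\Delta r_i\,\Delta w_i .$$

All terms are nonnegative, so $|\lambda|=|\Delta r_j|<\gamma$. Hence $J$ is a single interval.

Finally, $\int_Jg\le\gamma\sup g\le\frac\gamma2\int|g'|$. Adding the two sloped pieces and removing the conditioning gives $\mathbb P(j\in\mathcal K)\le\gamma\,\mathbb E|S_j|\le\sqrt2\,\gamma/\sigma$. □

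LEMMA 4. *The number $N$ of breakpoints of a leg satisfies*

$$\mathbb EN\le\int\mathbb E\sum_{j\in\mathcal K(t)}v_j\Big(\frac2\gamma+|S_j|\Big)\,dt . \tag{6}$$

*Proof.* For $j\in\mathcal K$ the numbers $|r_j|$ and $1-|w_j|$ add up to $\gamma$. They measure the distances to the two ends of the piece. Let $\alpha_j$ be the smaller one, so that $|\dot\alpha_j|\le v_j$.

At a breakpoint, consider an adjacent segment on which the pinned index $j$ moves into a sloped piece. This segment is not a jump, and along it $\alpha_j$ grows linearly from zero. Consequently

$$N\le\liminf_{\varepsilon\downarrow0}\int\sum_{j\in\mathcal K(t)}\frac{v_j}{\varepsilon\gamma}\,\mathbf 1\{\alpha_j<\varepsilon\gamma\}\,dt .$$

By Fatou's lemma and Tonelli's theorem, it suffices to bound the expectation of the integrand for fixed $t$ and $\varepsilon<1/2$.

Fix $j$ and a sloped piece, and condition as in Lemma 3. The conditional expectation of the corresponding term is $v_j$ times the sum of the averages of $g$ over the two end portions of $J$ of length $\varepsilon\gamma$. On either half $H$ of $J$,

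$$\sup_Hg\le\frac2\gamma\int_Hg+\int_H|g'| .$$

So the conditional expectation is at most

$$v_j\int_J\Big(\frac2\gamma+\frac{|g'|}g\Big)g\,d\eta .$$

Removing the conditioning and summing over indices and pieces proves (6). □

THEOREM 1. *Assume* (N). *The expected number of breakpoints of the threshold leg between $0$ and $\gamma\le1$ is at most $3\sqrt2\,\gamma m/\sigma$.*

*Proof.* By Lemma 2 and the Cauchy–Schwarz inequality, $\sum_{\mathcal K}v_j\le|\mathcal K|$ and $\sum_{\mathcal K}v_j|S_j|\le\sqrt m\,\|S\|$. By (5) and (N), the integrand of (6) is therefore at most $2\sqrt2\,m/\sigma+\sqrt2\,m/\sigma$. □

THEOREM 2. *Assume* (N) *and* (F). *The expected number of breakpoints of a data leg is at most*

$$4\left(\frac{m\,\mathbb E\,\mathcal E}{\sigma\min(\gamma,\sigma)}\right)^{1/2}.$$

*Proof.* The integrand of (6) is at most

$$\Big(\mathbb E\sum_{\mathcal K}v_j^2\Big)^{1/2}\Big(\frac2\gamma(\mathbb E|\mathcal K|)^{1/2}+\frac{\sqrt{2m}}\sigma\Big).$$

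If $\gamma\le\sigma$, then by (5) the second factor is at most $(2^{5/4}+\sqrt2)\,(m/(\gamma\sigma))^{1/2}$. If $\gamma>\sigma$, it is at most $(2+\sqrt2)\sqrt m/\sigma$, because $|\mathcal K|\le m$. Both constants are less than $4$. By the Cauchy–Schwarz inequality and (4), the integral of the first factor is at most $(\mathbb E\,\mathcal E)^{1/2}$. □

## 4. The algorithm.

The algorithm follows a few legs in succession. We first describe the work on one leg and then choose the legs.

### 4.1. Following a leg.

Given the solution at one end, the arc of Lemma 1 is traced as follows.

```
release t
repeat
    compute the direction of the segment from the last pinned system
    advance until an index reaches a kink or t reaches the other end
    if an index j has reached a kink then
        assign j to the adjacent piece and release it
    endif
until t has reached the other end.
```

One pass through the loop is a pivot, so a leg takes $N+1$ pivots. Jumps need no special treatment, since $t$ is one of the unknowns.

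The matrices of two consecutive pinned systems are nonsingular. Up to a permutation they differ in at most two columns, that of an index and that of $t$. The inverse can therefore be updated in $O(m^2)$ operations. It is passed on from one leg to the next and from one LP to the next.

The usual lazy updating [16, 5] lowers this cost. The column of index $j$ is a combination of the vectors $(a_j,0)$ and $(0,e_j)$. In one pivot the column of $t$ changes by a combination of $O(1)$ such vectors. Store a tableau consisting of the inverse and its products with these vectors and with the column of $t$. A pivot reads $O(1)$ rows and columns of the tableau and adds a correction of bounded rank.

Keep up to $m^{0.529}$ corrections in factored form, so that a row or column is read in $O(m^{1.529})$ operations. Then add them all at once. This is a product of an $O(m)\times O(m^{0.529})$ matrix and an $O(m^{0.529})\times O(m)$ matrix, which takes $O(m^{2.058})$ operations [14]. A leg thus costs $O(m^{2.058}+Nm^{1.529})$ operations.

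### 4.2. Hot starts.

Suppose [NormLP] has been solved for $(b,c)$ and the data change by $(\delta b,\delta c)$.

```
choose γ
raise the threshold from 0 to γ with the old data
move from the old data to the new data at threshold γ
lower the threshold from γ to 0 with the new data.
```

THEOREM 3. *Assume* (N), *and let $(\delta b,\delta c)$ be independent of the noise and satisfy* (F). *Let $0<\gamma\le\sigma$, and suppose that the energy of the middle leg satisfies $\mathbb E\,\mathcal E\le\Delta$. Almost surely the hot start ends at the exact optimal primal-dual pair of the new problem. Its expected number of pivots is at most*

$$3+\frac{6\sqrt2\,\gamma m}\sigma+4\Big(\frac{m\Delta}{\gamma\sigma}\Big)^{1/2}.$$

*If $0<\Delta<m\sigma^2$ and $\gamma=(\sigma\Delta/m)^{1/3}$, this is at most $3+12.5\,(m/\sigma)^{2/3}\Delta^{1/3}$.*

*Proof.* Condition on the change. Both the old and the new data have the form (1). Correctness follows from Lemma 1, since the last leg ends at $\gamma=0$. Apply Theorem 1 to the outer legs and Theorem 2 to the middle leg, and remove the conditioning by Jensen's inequality. The last statement follows by substitution, as $6\sqrt2+4<12.5$. □

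For changes of the costs the energy can be bounded in advance. The next lemma gives a better bound for changes of random sign, and it is used again in §5.

LEMMA 5. *Assume product noise. Let $h$ be independent of the noise and have independent, symmetrically distributed components with finite variance. If $Y(b,c)$ is measurable with values in $[-1,1]^m$, then*

$$\mathbb E\,h^TY(b,c+h)\le\mathbb E\|h\|^2/\sigma .$$

*Proof.* Condition on $|h_j|=\theta$ and on everything except $\zeta_j$ and the sign of $h_j$. If $f$ is the density of $\zeta_j$, the conditional expectation of $h_jY_j$ is at most

$$\frac\theta2\int|f(z-\theta)-f(z+\theta)|\,dz\le\theta^2\int|f'|\le\frac{\theta^2}\sigma .$$

Now sum over $j$. □

COROLLARY 1. *Assume* (N) *and $\delta b=0$. In each of the following cases $\gamma$ is chosen as in Theorem 3.*

(a) *If $\delta c$ is a fixed vector with $0<\|\delta c\|_1<m\sigma^2/2$, the expected number of pivots is at most*

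$$3+16\,(m/\sigma)^{2/3}\|\delta c\|_1^{1/3}.$$

(b) *Assume product noise. Let the components of $\delta c$ have fixed magnitudes and independent, uniformly random signs, independent of the noise, with $0<\|\delta c\|^2<m\sigma^3$. Then the expected number of pivots is at most*

$$3+12.5\,(m\|\delta c\|)^{2/3}/\sigma .$$

*Proof.* In (a) take $\Delta=2\|\delta c\|_1$, which bounds $\mathcal E$ because $y^0$ and $y^1$ lie in the cube. In (b) we have $\mathbb E\,\delta c^Ty^0=0$, and Lemma 5, with $Y=0$ on infeasible data, allows $\Delta=\|\delta c\|^2/\sigma$. □

For fixed $\sigma$ and $\|\delta c\|_1$, case (a) costs $O(m^{8/3})$ expected operations with ordinary updating and $O(m^{2.2})$ with lazy updating. The same noise serves for a whole sequence of changes, provided the sequence is chosen independently of it.

### 4.3. Cold starts.

Suppose we know a number $\theta\in(0,1]$ such that, almost surely,

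$$b=Ay^\circ\quad\text{for some }y^\circ\text{ with }\|y^\circ\|_\infty\le1-\theta . \tag{7}$$

The point $y^\circ$ need not be known.

The algorithm generates auxiliary noise of its own. The components of $\zeta'$ are drawn independently from (2), with $\theta/(4\pi)$ in place of $\sigma$. We put $\xi'=\zeta'+\epsilon$, where the $\epsilon_j$ are independent and uniform on $|\epsilon_j|\le\theta/(4\sqrt m)$. Then $\|\zeta'\|_\infty\le\theta/4$ and $\|\xi'\|_\infty\le\theta/2$. The pairs $(\xi_j',\zeta_j')$ satisfy (N) with $\theta/9$ in place of $\sigma$, because $16\pi^2\le2\cdot81$.

For the data $(A\xi',\zeta')$ and $\gamma=1$, the solution is found by least squares. Indeed, let $P$ be the orthogonal projection onto the row space of $A$. Then $A^Tx=-P\epsilon$ and $w=r=-\zeta'-P\epsilon$ satisfy (3), since $\|r\|_\infty\le\theta/2$. The algorithm continues as follows.

```
at threshold 1, move the data from (Aξ', ζ') to (b + Aξ', c + ζ')
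at threshold 1, move the data to (b, c)
lower the threshold from 1 to 0.
```

THEOREM 4. *Assume* (N) *and* (7), *and let $R=1+\mathbb E\|c\|_1/m$. Almost surely the cold start solves* [NormLP] *exactly. Its expected number of pivots is at most*

$$3+m\Big(\frac R\theta\Big)^{1/2}\Big(\frac{125}\theta+\frac{19}\sigma\Big).$$

*Proof.* Put $Z=\|c\|_1+m$. At every point of the two data legs the data have the form $(A\tilde y,\tilde c)$, with $\|\tilde y\|_\infty\le1-\theta/2$ and $\|\tilde c\|_1\le\|c\|_1+m/4$. In particular (F) holds.

By (3), $(r+\tilde c)^T(w+\tilde y)=0$. On $\Gamma_1$ we have $r_jw_j\ge|r_j|-1/4$. Hence

$$\|r\|_1-m/4\le r^Tw\le(1-\theta/2)\|r\|_1+2\|\tilde c\|_1,$$

which gives $\|r\|_1\le4Z/\theta$.

In both legs $\|\delta c\|_1\le Z$ and $\delta b=Ah$ with $\|h\|_\infty\le1$. Therefore

$$|\delta c^Ty-\delta b^Tx|\le Z+\|r+\tilde c\|_1\le6Z/\theta,$$

and $\mathcal E\le12Z/\theta$.

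Apply Theorem 2 to the first leg conditionally on $(b,c)$, using the auxiliary noise. Apply it to the second leg conditionally on $(\xi',\zeta')$, using the noise in the data. By Jensen's inequality the two legs together have at most $4m(12R/\theta)^{1/2}(9/\theta+1/\sigma)$ expected breakpoints. Theorem 1 adds $3\sqrt2\,m/\sigma$ for the last leg. □

For fixed $\sigma$, $\theta$, and $R$ the expected work is $O(m^3)$, with no logarithmic factor and no fast matrix multiplication.

## 5. A lower bound.

The *status* of a variable records whether it equals $-1$, equals $1$, or lies strictly between. We show that the exponent $2/3$ is forced by the number of changes of status. The example consists of many small random blocks, coupled weakly to one extra variable. Throughout this section $\bar b=0$, $\bar c=0$, and the noise components are independent standard normal variables.

We begin with one block. Let $A$ be a $k\times16k$ matrix with independent standard normal entries, independent of the noise. If [NormLP] is feasible, it almost surely has a unique, nondegenerate optimal pair $(x,y)$. Let $\mathcal B$ be the optimal basis and $\mathcal N$ its complement. Let $T=A_{\mathcal B}^{-1}A_{\mathcal N}$, with columns $T_j$.

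LEMMA 6. *The block is feasible except with a probability that is exponentially small in $k$. For large $k$, with probability at least $0.9$, it is feasible and at least $5k$ indices $j\in\mathcal N$ satisfy*

$$|a_j^Tx|\le66,\qquad\|T_j\|\ge\sqrt k/1000 . \tag{8}$$

*Proof.* For a standard normal $k\times p$ matrix, Gordon's comparison inequalities [9] give $\mathbb E\|A\|\le\sqrt p+\sqrt k$ and

$$\mathbb E\min_{\|z\|=1}\|A^Tz\|_1\ge p\sqrt{2/\pi}-\sqrt{pk}.$$

Take $p=16k$. By Gaussian concentration, the following inequalities hold except with exponentially small probability:

$$\|A\|\le6\sqrt k,\qquad\|A^Tz\|_1\ge8k\|z\|\ \text{ for all }z,\qquad\|A\xi\|\le5k,\qquad\|c\|_1\le16k .$$

They imply $G(z)\ge3k\|z\|-16k$ and $G(0)\le16k$. So the block is feasible and $\|x\|\le11$. Then $\|A^Tx\|\le66\sqrt k$, and at most $k$ indices violate the first inequality in (8).

For the second inequality, fix $\xi$, a candidate basis $\mathcal B$, and a sign vector $y_{\mathcal N}$. Put $u_{\mathcal N}=y_{\mathcal N}-\xi_{\mathcal N}$ and

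$$x=A_{\mathcal B}^{-T}c_{\mathcal B},\qquad u_{\mathcal B}=-A_{\mathcal B}^{-1}A_{\mathcal N}u_{\mathcal N}.$$

Let $C$ be the restriction of $A_{\mathcal N}$ to $u_{\mathcal N}^\perp$. Replace the variables $(c_{\mathcal B},A_{\mathcal N}u_{\mathcal N})$ by $(x,u_{\mathcal B})$. The density of $(A_{\mathcal B},x,u_{\mathcal B},C,c_{\mathcal N})$ is then proportional to

$$\det(A_{\mathcal B})^2\exp\Big[-\tfrac12\Big(\|A_{\mathcal B}\|_F^2+\|A_{\mathcal B}^Tx\|^2+\frac{\|A_{\mathcal B}u_{\mathcal B}\|^2}{\|u_{\mathcal N}\|^2}+\|C\|_F^2+\|c_{\mathcal N}\|^2\Big)\Big]. \tag{9}$$

Condition on $x$, $u_{\mathcal B}$, $A_{\mathcal B}u_{\mathcal B}$, $A_{\mathcal B}^Tx=c_{\mathcal B}$, $C^Tx$, and $c_{\mathcal N}$. These quantities determine $y_{\mathcal B}=u_{\mathcal B}+\xi_{\mathcal B}$ and $r_{\mathcal N}$. Hence they determine whether the candidate is optimal.

Let $e\perp u_{\mathcal B},c_{\mathcal B}$ and $f\perp u_{\mathcal N}$ be unit vectors. Condition further on the restriction of $A_{\mathcal B}$ to $e^\perp$. Let $\nu$ be a unit normal to its range, and let $\beta$ be the length of the projection of $\nu$ on $x^\perp$. Then

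$$e^TTf=\frac{\nu^TCf}{\nu^Ta},\qquad a=A_{\mathcal B}e .$$

By (9), the vector $a$ lies in $x^\perp$ and has density there proportional to $(\nu^Ta)^2\exp(-\|a\|^2/2)$. So $\beta>0$, and $|\nu^Ta|$ is distributed as $\beta\chi_3$, where $\chi_3$ is the length of a standard normal vector in $\Re^3$. The numerator is independent of $a$ and is normal with variance $\beta^2$. Therefore

$$\mathbb P(|e^TTf|\le\varepsilon)\le\varepsilon\sqrt{2/\pi}\;\mathbb E\chi_3\le2\varepsilon .$$

Take $\varepsilon=1/400$ and $k-2$ orthonormal choices of $e$. By Markov's inequality,

$$\|Tf\|\ge\varepsilon\sqrt{(k-2)/2}$$

with conditional probability at least $0.99$.

Any two indices of $\mathcal N$ support a unit vector $f\perp u_{\mathcal N}$. So, with conditional probability at least $0.99$, one of the two satisfies $\|T_j\|\ge\varepsilon\sqrt{k-2}/2\ge\sqrt k/1000$. Choose $7k$ disjoint pairs in $\mathcal N$. The conditional probability that $k$ or more pairs fail is at most $0.07$. Average over $\xi$ and the optimal candidate, and discard the at most $k$ indices excluded in the first part. This proves the lemma. □

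Let $h$ be a further independent vector whose components are independent, centered, and normal, with standard deviation $\tau=k^{-3/2}/200$. Call the block *sensitive* if it is feasible and its optimal $y$ fails to be optimal for at least one of the cost vectors $c\pm h/3$.

LEMMA 7. *There is a constant $\kappa_1>0$ such that, for all large $k$, the block is sensitive with probability at least $\kappa_1$.*

*Proof.* With the basis held fixed, replacing $c$ by $c+th$ adds $td_j$ to $r_j$, where $d_j=T_j^Th_{\mathcal B}-h_j$. By nondegeneracy, the block is sensitive if $|r_j|<|d_j|/3$ for some $j\in\mathcal N$.

Condition on $A$, $\xi$, $\mathcal B$, $y_{\mathcal N}$, and $c_{\mathcal B}$. Suppose there are $5k$ indices satisfying (8). For each of them $d_j$ has standard deviation at least $\lambda=1/(200000\,k)$, so $|d_j|\ge\lambda$ with probability at least $0.3$. Hence, with probability at least $1/8$, this happens for at least $k$ of the $5k$ indices.

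Under the conditioning, the costs $c_j$, $j\in\mathcal N$, are independent of each other and of $h$. Each is standard normal restricted to a half-line with endpoint $a_j^Tx$. Let $\varphi$ be the standard normal density. By (8), each of the $k$ indices satisfies $|r_j|<\lambda/3$ with probability at least $\varphi(67)\lambda/3$. At least one of them does so with probability at least $1-\exp(-\varphi(67)k\lambda/3)$, which is a positive constant. Lemma 6 completes the proof. □

THEOREM 5. *There is a constant $\kappa>0$ with the following property. For every large $k$ and $m=16k^3+1$ there are a matrix of full row rank with $m$ columns and a fixed index such that, under standard normal noise and with probability at least $1/30$,* [NormLP] *is feasible and increasing the cost of that index by $1$ changes the optimal status of at least $\kappa m^{2/3}$ variables.*

*Proof.* Let $\hat A$ be block diagonal with $k^2$ independent blocks as above. Let $\hat y$, $\hat\xi$, $\hat\zeta$, and $h$ collect the variables and the random vectors of the blocks. Add a variable $y_0$ and put

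$$A=\begin{pmatrix}\hat A&0\\-h^T&1\end{pmatrix}.$$

The last equation reads

$$y_0=\xi_0+h^T(\hat y-\hat\xi). \tag{10}$$

Ignore the bounds on $y_0$ for the moment. If its cost is $t$, the problem splits into the blocks, with costs $\hat\zeta+th$. Let $Y(t)$ be an optimal $\hat y$, and put $Y(t)=0$ if some block is infeasible.

The function $h^TY(t)$ is nondecreasing. Since $Y(0)$ and $\hat\xi$ are independent of $h$,

$$\mathbb E\big(h^T(Y(0)-\hat\xi)\big)^2\le4\cdot16k^3\tau^2=0.0016 .$$

By Lemma 5,

$$\mathbb E\,h^T(Y(1)-Y(-1))\le2\cdot16k^3\tau^2=0.0008 .$$

By Markov's inequality, with probability at least $0.97$ both $|h^T(Y(0)-\hat\xi)|$ and $h^T(Y(1)-Y(-1))$ are less than $1/4$. In that case

$$|h^T(Y(t)-\hat\xi)|<1/2\qquad(|t|\le1). \tag{11}$$

By Lemmas 6 and 7 and the independence of the blocks, with probability tending to one all blocks are feasible and at least $\kappa_1k^2/2$ are sensitive. Independently of these events,

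$$|\xi_0|\le1/2,\qquad-2/3\le\zeta_0\le-1/3$$

holds with probability greater than $0.044$. For large $k$, all the events occur together with probability at least $1/30$.

When they do, (10) and (11) show that the bounds on $y_0$ are inactive for $t=\zeta_0$ and for $t=\zeta_0+1$. Suppose that the variables of some block have the same statuses for these two costs. Then the block has the same optimal vertex for both. That vertex is optimal for every intermediate $t$, in particular for $|t|\le1/3$, so the block is not sensitive.

Thus every sensitive block contains a change of status, and there are at least $\kappa_1k^2/2\ge\kappa m^{2/3}$ changes. By Fubini's theorem, some fixed choice of $(\hat A,h)$ with full row rank retains the probability $1/30$. □

On these problems, any method that changes a bounded number of statuses per step needs $\Omega(m^{2/3})$ expected steps to reoptimize. This includes the primal and dual simplex methods under every pivot rule.

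## 6. Summary.

We have combined the $\ell_1$ dual of a linear program with its Huber approximation so that only the corners of the optimality conditions are smoothed. When costs and bounds carry smooth noise, the breakpoints of the resulting paths can be counted without any hypothesis on the matrix. For fixed noise level, a bounded change of the costs that is independent of the noise is absorbed exactly in $O(m^{2/3})$ expected pivots, and this order is optimal. With a fixed feasibility margin and bounded mean absolute cost, a cold start takes $O(m)$ expected pivots. We have not treated the following questions:

- changes chosen after inspection of the current solution, as in branching;
- changes of the constraint matrix;
- the best dependence on $\sigma$, in particular for the cold start;
- the behavior of the method in floating-point arithmetic, on which we report no experiments.
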